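\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bt}{\bar\tau}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{var}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{claim}{Claim}

\title{The optimal penalty for nested density estimators\\ of short-range mixing processes counts the ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We select among nested projection estimators (trigonometric, dyadic piecewise polynomial or wavelet) of the marginal density $s\in L^2([0,1))$ of a stationary process, when $s$ lies in none of the models. The mixing coefficients are assumed to be $O(k^{-1-\theta})$, with $\theta>0$ for $\alpha$- or $\beta$-mixing, and with $\theta>1/2$ for $\tau$-mixing ($\theta>0$ if $s$ is bounded). We prove that dependence enters the asymptotically optimal penalty through a single number, $\Lambda=\sum_{l\in\Z}\p(X_0=X_l)$. In dimension $D$ the minimal penalty is $\Lambda D/n$. With twice this penalty, the ratio of the loss to that of the oracle tends to $1$ in probability, and almost surely if the oracle risk exceeds a suitable power of $\log n$ over $n$. One may replace $\Lambda$ by a count of the ties in the sample or by the output of the slope algorithm. Without ties, Mallows' $C_p$ needs no correction. The exponents $0$ and $1/2$ cannot be lowered by any method: below them, no rule for selecting a dyadic histogram is efficient for every process.
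\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be observations of a stationary process with values in $[0,1)$, whose marginal law has an unknown square integrable density $s$. Each space $S_m$ of an increasing collection, with dimension $D_m$, provides a projection estimator $\hat s_m$. The problem is to choose $m$ from the data. A choice is called \emph{efficient} if its loss is asymptotically equivalent to $\inf_m\|s-\hat s_m\|^2$.

For independent data the answer is classical. One penalizes the empirical risk by $2D_m/n$, as in Mallows' $C_p$ \cite{Ma73}; see Birg\'e \& Massart \cite{BM97}, and Stone \cite{St84} for the efficiency of cross-validation. When the constant in the penalty is unknown, the slope heuristic \cite{BM07,AM09} proposes to locate the value below which the selected dimension explodes, and to double it.

For dependent data, the usual approach couples blocks of observations with independent blocks \cite{BCV01}. Comte \& Merlev\`ede \cite{CM02} used it for $\beta$-mixing processes. Lerasle \cite{Le09} weakened their conditions and reached $\tau$-mixing processes, a class which contains simple Markov chains that are not $\beta$-mixing \cite{An84,DP05}. With coefficients of order $k^{-1-\theta}$, his theorems require $\theta>2$ for $\beta$ and $\theta>5$ for $\tau$. His penalties are multiples of $D_m/n$ by an unknown sum of mixing coefficients, and he suggests calibrating them with the slope algorithm. Lacour \cite{La08} calibrates her penalty in this way in simulations of Markov chains.

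This calibration is justified if the variance of $\hat s_m$ is asymptotically proportional to $D_m$, and the bounds of \cite{Le09} do not give proportionality. In \cite{Le11}, Lerasle obtained efficient procedures by block resampling. They use half of the sample, under the same exponents and a smallness condition on the coefficients. Whether the slope heuristic holds with the deterministic shape $D_m/n$ is left open there (Sections 3.2 and 4.3). Later work removes the unknown constant under conditions on the joint densities \cite{AJ16}, or treats $\alpha$- and $\tau$-mixing processes in $\R^d$ with a logarithmic loss \cite{ADD23}. Under conditions on the joint densities, Hart \& Vieu \cite{HV90} had proved the efficiency of a cross-validated bandwidth. In the opposite direction, Sk\"old \& Roberts \cite{SR03} showed that the repeated values of a Metropolis--Hastings chain inflate the variance of kernel estimators.

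In this article we answer the question of \cite{Le11} for trigonometric, dyadic piecewise polynomial and wavelet spaces, and we find the exponents at which efficient selection ceases to be possible. No joint density is assumed to exist. We show that
\[
\|\hat s_m-s_m\|^2\sim \Lambda\,\frac{D_m}{n},\qquad \Lambda=\sum_{l\in\Z}\p(X_0=X_l),
\]
uniformly over all large models, where $s_m$ is the projection of $s$ onto $S_m$. Thus exact repetition is the only feature of the dependence that matters to first order. If $s$ lies in no model, the slope heuristic follows, and so does the efficiency of an explicit penalty which is Mallows' $C_p$ when the observations are distinct. This holds for $\alpha$- and $\beta$-mixing with any $\theta>0$, and for $\tau$-mixing with $\theta>1/2$, or $\theta>0$ when $s$ is bounded. We then prove, for dyadic histograms, that no selection rule at all is efficient below these exponents. The positive results are asymptotic and concern each fixed process.

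The upper bounds use no coupling. They rest on an elementary inequality between a quadratic variation and a transport cost (Lemma \ref{quad}), and on a martingale decomposition in the spirit of Maxwell \& Woodroofe \cite{MW00} and Peligrad \& Utev \cite{PU05}.

Section 2 introduces the coefficients, the models and the estimator. Section 3 states the results on penalties and Section 4 the impossibility theorem. The proofs are in Section 5, and standard tools are collected in the Appendix.

\section{Preliminaries}

\subsection{Notation}
The process $(X_i)_{i\in\Z}$ is strictly stationary with values in $[0,1)$. Its marginal law $P$ has distribution function $F$ and density $s\in L^2$. We write $\|\cdot\|$ and $\|\cdot\|_p$ for the norms of $L^2(\R)$ and $L^p(\R)$, and $\|\cdot\|_{L^p}$ for norms of random variables. Let $\F_k=\sigma(X_i,\,i\le k)$ and $\E_k=\E(\,\cdot\,|\F_k)$. Let $P_n$ be the empirical measure and $\nu_n=P_n-P$. The distance between $x$ and $y$ modulo $1$ is $d(x,y)$. The letter $C$ denotes constants that may depend on the process and on the collection of models, but not on sample sizes or on a particular model.

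\subsection{Some measures of dependence}

\subsubsection{Definitions}
The coefficients $\alpha_k$ and $\beta_k$ are the strong mixing and absolute regularity coefficients between $\F_0$ and $\sigma(X_i,\,i\ge k)$, so that $\alpha_k\le\beta_k$. Following Dedecker \& Prieur \cite{DP05}, let
\[
\tau_k=\sup_{l\ge1}\ \sup_{k\le i_1<\dots<i_l}\frac1l\,\E\sup_{t}\big|\E_0\,t(X_{i_1},\dots,X_{i_l})-\E\, t(X_{i_1},\dots,X_{i_l})\big|,
\]
where $t$ ranges over the functions that are $1$-Lipschitz for the $\ell^1$ distance. A process is mixing \emph{with rate $\theta$} if the corresponding coefficient is $O(k^{-1-\theta})$. It is then ergodic.

Most of our arguments use only a one-dimensional coefficient of the type considered in \cite{DM07}:
\[
H_k=\int\big|\p(X_k\le x\,|\,\F_0)-F(x)\big|\,P(dx),\qquad \bt_k=\E H_k .
\]
Finally, we set
\[
\Lambda=\sum_{l\in\Z}\p(X_0=X_l),\qquad \hat\Lambda_n=\frac1n\sum_{i,j=1}^n\1_{X_i=X_j}.
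\]
Both are at least $1$, and $n\hat\Lambda_n$ is the sum of the squared multiplicities of the observed values.

\subsubsection{Properties}
\begin{lemma}\label{quad}
Let $Q$ be a probability measure on $[0,1)$ with distribution function $F_Q$. For every finite family of disjoint intervals $I$,
\[
\sum_I\big(Q(I)-P(I)\big)^2\le 8\int|F_Q-F|\,dP .
\]
\end{lemma}

\begin{lemma}\label{comp}
We have $\bt_k\le2\alpha_k$, \ $\bt_k\le\|s\|_\infty\tau_k$ \ and \ $\bt_k\le\sqrt2\,\|s\|^{4/3}\tau_k^{2/3}$.
\end{lemma}

\subsubsection{Examples}
Let $U_i=(U_{i-1}+\epsilon_i)/2$ be the stationary autoregression with fair Bernoulli innovations \cite{An84}, and let $X_i=F^{-1}(U_i)$. This chain is not $\alpha$-mixing, and no pair $(X_0,X_l)$ has a density. Still $\bt_k\le 2^{-k}$, and $\tau_k=O(2^{-k})$ if $s$ is bounded below. Here $\Lambda=1$, because $U_0=U_l$ with $l\neq0$ forces $U_0$ into a finite set.

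Consider next a stationary Metropolis--Hastings chain whose proposals have densities, and let $a(x)$ be the acceptance probability at $x$. The runs of rejections before and after time $0$ are geometric, so that $\Lambda=\E[2/a(X_0)]-1$. This is the inflation factor studied in \cite{SR03}.

\subsection{Collections of models}
We consider three increasing collections $(S_m)_{m\ge1}$.
\begin{itemize}
\item[{\bf[T]}] Trigonometric polynomials of degree at most $m$ on $[0,1)$, with $D_m=2m+1$.
\item[{\bf[P]}] Piecewise polynomials of degree less than $r$ on the partition of $[0,1)$ into $2^m$ equal intervals, with $D_m=r2^m$. For $r=1$ these are the dyadic histograms.
\item[{\bf[W]}] The spaces spanned by $(2^{m/2}\phi(2^m\cdot-k))_{k\in\Z}$ in an orthonormal multiresolution analysis with a compactly supported Lipschitz scaling function $\phi$. We set $D_m=2^m$, which is, up to a bounded term, the number of basis functions that meet $[0,1)$.
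\end{itemize}
Let $\Pi_m(x,y)$ be the kernel of the orthogonal projection onto $S_m$. Let $\mathcal I_m$ be the partition of $[0,1)$ into $D_m$ equal half-open intervals, and let $\osc_I t$ be the total variation of $t$ on $I$. We check in the Appendix that, for some constant $\Phi\ge1$, the following properties hold.
\begin{itemize}
\item[{\bf[M1]}] For all $t\in S_m$, \ $\sum_{I\in\mathcal I_m}(\sup_I|t|+\osc_It)^2\le\Phi^2D_m\|t\|^2$.
\item[{\bf[M2]}] For all $x,y\in[0,1)$, \ $|\Pi_m(x,y)|\le\Phi^2\min\{D_m,1/d(x,y)\}$.
\item[{\bf[M3]}] $\Pi_m(x,x)=D_mg_m(x)$, where $g_m\equiv1$ for {\bf[T]} and for histograms. In the other cases $g_m(x)=g(2^mx)$, with $g$ Lipschitz, $1$-periodic and of mean $1$.
\end{itemize}
We say that {\bf[T]} and the histograms are \emph{flat}. In all cases $D_{m+1}\le2D_m$ and $\|s-s_m\|\to0$. We put $\M_n=\{m:D_m\le n\}$ and $N_n=\max_{m\in\M_n}D_m$, so that $N_n\ge n/2$ once $n\ge D_1$.

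\subsection{The estimator}
The projection estimator is $\hat s_m=\int\Pi_m(\cdot,y)P_n(dy)$. Its least-squares empirical risk is $-\|\hat s_m\|^2$. For $K\ge0$, choose
\begin{equation}\label{select}
\hat m(K)\in\arg\min_{m\in\M_n}\Big\{-\|\hat s_m\|^2+K\frac{D_m}{n}\Big\}.
\end{equation}
Mallows' $C_p$ corresponds to $K=2$. The map $K\mapsto D_{\hat m(K)}$ is nonincreasing. The slope algorithm computes
\[
\hat K_n=\inf\{K\ge0:\ D_{\hat m(K)}\le N_n/2\}
\]
and selects $\hat m(2\hat K_n)$.

\subsection{Oracle inequalities}
We write
\[
\Loss_n(m)=\|s-\hat s_m\|^2,\qquad R_n(m)=\|s-s_m\|^2+\Lambda\frac{D_m}{n},
\]
and $\Loss_n^*$, $R_n^*$ for their minima over $\M_n$. A rule $\hat m$ is efficient for a process if $\Loss_n(\hat m)/\Loss_n^*\to1$ in probability. This is a pathwise comparison with the random oracle, without remainder term. As usual for such statements, we assume that $s$ belongs to no model. Then
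\begin{equation}\label{nonpar}
R_n^*\to0\quad\text{and}\quad nR_n^*\to\infty
\end{equation}
as soon as $\Lambda<\infty$, since each fixed model has a positive bias and the bias tends to $0$.

\section{Results for mixing processes}
We say that Assumption {\bf[A]} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The process is $\alpha$-mixing, for instance $\beta$-mixing, with rate $\theta>0$.
\item[(b)] The process is $\tau$-mixing with rate $\theta>1/2$.
\item[(c)] The process is $\tau$-mixing with rate $\theta>0$ and $s$ is bounded.
\item[(d)] The collection is flat, the process is ergodic and $\bt_k=O(k^{-1-\theta})$ with $\theta>0$.
\end{enumerate}

\begin{theo}\label{variance}
Consider one of the collections {\bf[T]}, {\bf[P]}, {\bf[W]}, and assume {\bf[A]}. Then $\Lambda<\infty$ and $\hat\Lambda_n\to\Lambda$ almost surely. For every sequence $A_n\to\infty$,
\[
\sup_{m:\,A_n\le D_m\le n}\Big|\frac{n}{D_m}\|\hat s_m-s_m\|^2-\Lambda\Big|\longrightarrow0\quad\text{in probability.}
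\]
There is a constant $c$, depending only on $\theta$, such that the convergence is almost sure if $A_n\ge(\log n)^c$.
\end{theo}

\begin{theo}\label{main}
Under the assumptions of Theorem \ref{variance}, suppose that $s$ belongs to no model. Let $K_n$ be nonnegative random variables converging in probability to a constant $K$, and let $\hat m=\hat m(K_n)$. The following limits hold in probability.
\begin{enumerate}
\item If $K<\Lambda$, then $D_{\hat m}/N_n\to1$ and $\Loss_n(\hat m)\ge\Lambda/2+o(1)$.
\item If $K>\Lambda$, then $D_{\hat m}/n\to0$ and
\[
\Loss_n(\hat m)\le\Big(\max\Big\{\frac{K-\Lambda}{\Lambda},\frac{\Lambda}{K-\Lambda}\Big\}+o(1)\Big)\Loss_n^* .
\]
\item We have $\hat K_n\to\Lambda$, $\Loss_n^*/R_n^*\to1$, and
\[
\frac{\Loss_n(\hat m(2\hat\Lambda_n))}{\Loss_n^*}\to1,\qquad \frac{\Loss_n(\hat m(2\hat K_n))}{\Loss_n^*}\to1 .
\]
\end{enumerate}
All these limits are almost sure if $K_n\to K$ almost surely and $nR_n^*\ge(\log n)^{2c}$ for large $n$, with $c$ as in Theorem \ref{variance}.
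\end{theo}

\noindent{\bf Remark:} The two rules in the third item use the whole sample and involve no mixing coefficient and no block length. If $\Lambda=1$, the first one is Mallows' $C_p$, and the oracle loss is equivalent to its value for independent data with density $s$. If $\Lambda>2$, the uncorrected $C_p$ is not even consistent. This happens for a Metropolis--Hastings chain satisfying the assumptions as soon as its mean acceptance rate is below $2/3$.

\medskip
\noindent{\bf Remark:} The condition for almost sure convergence holds whenever the bias is bounded below by a negative power of $D_m$. If $\|s-s_m\|^2=O(D_m^{-2\sigma})$, as on Besov balls, then $R_n^*=O(n^{-2\sigma/(2\sigma+1)})$, and both rules reach this rate in probability.

\medskip
\noindent{\bf Remark:} The estimators are symmetric in the data. The statements in probability therefore also hold when the time-reversed process satisfies {\bf[A]}. Through case (d), this covers the stationary orbits of the Liverani--Saussol--Vaienti maps with parameter $\gamma<1/2$. Their invariant density is of order $x^{-\gamma}$, and the reversed chain has $\bt_k=O(k^{-(1-\gamma)/\gamma})$ \cite[Section 5.2]{DM17}. Periodic points are countable, so $\Lambda=1$.

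\medskip
\noindent{\bf Remark:} The inequalities of \cite{Le09,Le11} are nonasymptotic, whereas ours are limits for each fixed process. One should not expect uniformity with a penalty proportional to $D_m$, because a tiny perturbation destroys the ties and hardly changes the estimators at a given $n$. We make no claim about the expected loss or about collections that are not nested.

\section{Impossibility results}
The next theorem applies to every way of choosing a model, penalized or not.

\begin{theo}\label{lower}
Consider the dyadic histograms. Let $\hat m_n\in\M_n$ be any measurable functions of $X_1,\dots,X_n$, and let $C_0>1$. In each of the two classes below there is a stationary process, with $\Lambda=1$ and with a density belonging to no model, such that
\[
\limsup_{n\to\infty}\p\big(\Loss_n(\hat m_n)\ge C_0\Loss_n^*\big)>0 .
\]
\begin{enumerate}
\item The processes with $1/2\le s\le3/2$ and $\max(\beta_k,\tau_k)\le b_k$ for all $k\ge1$, where $(b_k)$ is any given positive nonincreasing sequence with $\sum b_k=\infty$.
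\item The processes with $s\in L^2$ and $\tau_k\le(1+k)^{-1-\theta}$ for all $k\ge1$, where $\theta\in(0,1/2)$ is given.
\end{enumerate}
\end{theo}

\noindent{\bf Remark:} Take $b_k=1/k$. In cases (a) and (c), an efficient rule for choosing a dyadic histogram thus exists if and only if $\theta>0$. In case (b), which is the setting of \cite[Theorem 4.1]{Le09}, the critical exponent is $1/2$. We do not settle the value $\theta=1/2$ itself.

\section{Proofs}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{quad}]
Let $G=F_Q-F$ and $\varphi(u)=u|u|/2$. For all real $u,v$ we have $(u-v)^2\le4|\varphi(u)-\varphi(v)|$. Hence $(Q(I)-P(I))^2\le4|\kappa(I)|$ for every interval $I$, where $\kappa$ is the Stieltjes measure of $\varphi\circ G$. The chain rule for functions of bounded variation gives $\kappa=h\cdot(Q-P)$, where $h(x)$ is the average of $|\cdot|$ between $G(x-)$ and $G(x)$. The function $h$ is nonnegative and equals $|G|$ outside a countable set. Since $P$ has no atoms, the negative part of $\kappa$ has mass at most $\int|G|\,dP$. Since $G$ vanishes at $\pm\infty$, the positive part has the same mass as the negative part. Thus $\sum_I|\kappa(I)|\le2\int|G|\,dP$.
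\end{proof}

\begin{proof}[Proof of Lemma \ref{comp}]
Let $G(x)=\p(X_k\le x|\F_0)-F(x)$. Testing against the event $\{G(x)>0\}$ gives $\E|G(x)|\le2\alpha_k$, which proves the first bound. By Kantorovich--Rubinstein duality, $\E\|G\|_1\le\tau_k$, which proves the second.

An interval of length $u$ has $P$-measure at most $\|s\|\sqrt u$. So if $|G(x)|=h$, then $|G|\ge h/2$ on an interval of length $h^2/(4\|s\|^2)$ on one side of $x$. Hence $\|G\|_\infty^3\le8\|s\|^2\|G\|_1$, and
\[
H_k\le\|s\|\,(\|G\|_\infty\|G\|_1)^{1/2}\le\sqrt2\,\|s\|^{4/3}\|G\|_1^{2/3}.
\]
Jensen's inequality gives the third bound.
\end{proof}

\subsection{Proof of Theorem \ref{variance}}
By Lemma \ref{comp}, in all four cases the process is ergodic and
\begin{equation}\label{dep}
\bt_k\le Ck^{-1-\vartheta}
\end{equation}
for some $\vartheta\in(0,1)$ that can be chosen as a function of $\theta$. We put $\eta=\vartheta/32$, $\mu_i=\delta_{X_i}-P$ and $Z_n=\sum_{i=1}^n\mu_i$.

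Let $\mathcal B_m=\{f\in S_m:\|f\|^2\le1/D_m\}$. For a signed measure $\mu$ on $[0,1)$, set
\[
|\mu|_m=\sup_{f\in\mathcal B_m}\mu(f)=\Big(\frac1{D_m}\iint\Pi_m\,d\mu\,d\mu\Big)^{1/2}.
\]
This is a Euclidean seminorm, with inner product $\langle\cdot,\cdot\rangle_m$, and
\[
\frac n{D_m}\|\hat s_m-s_m\|^2=\frac{|Z_n|_m^2}{n}.
\]
We have $|\delta_x|_m\le\Phi$ and $|P|_m\le\min(\Phi,\|s\|D_m^{-1/2})$. An integration by parts bounds $|\int_If\,d\mu|$ by $(\sup_I|f|+\osc_If)\sup_{J\subset I}|\mu(J)|$, where $J$ ranges over intervals. Hence {\bf[M1]}, the Cauchy--Schwarz inequality and Lemma \ref{quad} give
\begin{equation}\label{proj}
|\mu_i|_m\le2\Phi,\qquad \big\|\,|\E_0\mu_k|_m\big\|_{L^2}\le\Phi\sqrt{8\bt_k}\le Ck^{-(1+\vartheta)/2}.
\end{equation}
Also, {\bf[M1]} implies $Q(f^2)\le\Phi^2\max_{I\in\mathcal I_m}Q(I)$ for every probability $Q$ and every $f\in\mathcal B_m$. Using Lemma \ref{quad} once more, we obtain for all $f\in\mathcal B_m$ simultaneously
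\begin{equation}\label{sieve}
P(f^2)\le CD_m^{-1/2},\qquad \E_0f(X_k)^2\le C\big(D_m^{-1/2}+\sqrt{H_k}\big).
\end{equation}

The proof has three stages. First we show that pairs of observations far apart in time contribute little to $|Z_n|_m^2$ (Claims \ref{c1} and \ref{c2}). Next we show that the number of close returns is integrable (Claim \ref{c3}). Dominated convergence then leaves only the exact ties (Claim \ref{c4}).

For a power of two $L$, let $t_L(i)$ be the largest multiple of $L$ strictly less than $i$, and let $Z_n^L=\sum_{i=1}^n\E_{t_L(i)}\mu_i$. The \emph{$L$-blocks} are the sets of integers in $((b-1)L,bL]$.

\begin{claim}\label{c1}
Let $|\cdot|$ be a Euclidean seminorm satisfying the bounds in \eqref{proj}. For $L\le N$,
\[
\Big\|\max_{n\le N}|Z_n^L|\Big\|_{L^2}\le C\sqrt N\,L^{-\vartheta/2},\qquad \Big\|\max_{n\le N}|Z_n|\Big\|_{L^2}\le C\sqrt N .
\]
\end{claim}

\begin{proof}
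Let $\ell\le N$ be a power of two, and let $\xi_i=\E_{t_\ell(i)}\mu_i-\E_{t_{2\ell}(i)}\mu_i$. The sums of the $\xi_i$ over the $2\ell$-blocks are martingale differences. By \eqref{proj} and stationarity, the sum of the $|\xi_i|$ over one such block has $L^2$ norm at most
\[
C\sum_{k\le\ell}k^{-(1+\vartheta)/2}\le C\ell^{(1-\vartheta)/2}.
\]
At most $N/\ell$ blocks meet $[1,N]$. Lemma \ref{blocks} then bounds the $L^2$ norm of $\max_{n\le N}|Z_n^\ell-Z_n^{2\ell}|$ by $C\sqrt N\ell^{-\vartheta/2}$. We sum these bounds over $\ell=L,2L,\dots$, stopping at the first $\ell\ge N$. For that value, $\max_{n\le N}|Z_n^\ell|\le\sum_{i\le N}|\E_0\mu_i|$, whose $L^2$ norm is at most $CN^{(1-\vartheta)/2}$. This proves the first inequality. The second follows, because $Z_n-Z_n^1$ is a martingale with bounded increments.
\end{proof}

To each model we now attach the power of two $L=L_m$ lying in $(D_m^{1/16}/2,D_m^{1/16}]$. We set
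\[
\Xi_n(m)=\frac1{D_m}\sum\Pi_m(X_i,X_j),
\]
where the sum is over the pairs $1\le i,j\le n$ that belong to the same $L_m$-block.

\begin{claim}\label{c2}
If $N\ge2$ and $D_m\le2N$, then
$\displaystyle\E\max_{n\le N}\big|\,|Z_n|_m^2-\Xi_n(m)\big|\le CND_m^{-\eta}$.
\end{claim}

\begin{proof}
We drop the index $m$. Replacing $n$ by the largest multiple of $L$ not exceeding it changes $|Z_n|^2$ by at most $CL\max_{n\le N}|Z_n|$, and $\Xi_n$ by at most $CL^2$. By Claim \ref{c1}, the expected cost is at most $CNLD^{-1/2}$. We may therefore take $n=pL$.

Let $B_b$ be the sum of the $\mu_i$ over the $b$-th $L$-block. Put
\[
\Delta_b=B_b-\E_{(b-1)L}B_b,\qquad M_p=\sum_{b\le p}\Delta_b,
\]
with $M_p=0$ for $p\le0$. Then $M$ is a martingale, $|\Delta_b|\le4\Phi L$, and $Z_{pL}=M_p+Z_{pL}^L$. Claim \ref{c1} gives
\[
\E\max_{pL\le N}\big|\,|Z_{pL}|^2-|M_p|^2\big|\le CNL^{-\vartheta/2}.
\]
The $L^2$ norms of $|B_b|$ and $|\E_{(b-1)L}B_b|$ are at most $C\sqrt L$ and $CL^{(1-\vartheta)/2}$. Therefore
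\[
\sum_{b\le N/L}\E\big|\,|\Delta_b|^2-|B_b|^2\big|\le CNL^{-\vartheta/2}.
\]
Adding $LP$ to $B_b$ changes its squared seminorm by at most $CL^2D^{-1/2}$, so that
\[
\Big|\sum_{b\le p}|B_b|^2-\Xi_{pL}\Big|\le CNLD^{-1/2}.
\]

It remains to bound $|M_p|^2-\sum_{b\le p}|\Delta_b|^2=2\sum_{b\le p}\langle M_{b-1},\Delta_b\rangle$, which is a martingale. Let $w=\lceil\sqrt D/L\rceil+1$, and split $M_{b-1}$ into $M_{b-w}$ and $M_{b-1}-M_{b-w}$. For the recent part,
\[
\E\langle M_{b-1}-M_{b-w},\Delta_b\rangle^2\le CL^2\cdot wL\le CL^2\sqrt D .
\]
For the remote part, write $\langle M_{b-w},\Delta_b\rangle=|M_{b-w}|\,\Delta_b(f)$, where $f\in\mathcal B_m$ is $\F_{(b-w)L}$-measurable. The variable $\Delta_b(f)$ is the sum of the $f(X_i)$ over the block, centered at its conditional expectation. Hence
\[
\E_{(b-w)L}\,\Delta_b(f)^2\le L\sum_{(b-1)L<i\le bL}\E_{(b-w)L}\,f(X_i)^2 .
\]
All these indices satisfy $i-(b-w)L\ge\sqrt D$. By \eqref{sieve} and \eqref{dep}, the right-hand side has $L^2$ norm at most $CL^2D^{-1/4}$. By \eqref{pinelis}, $\E|M_{b-w}|^4\le C(NL)^2$. The Cauchy--Schwarz inequality now gives
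\[
\E\langle M_{b-w},\Delta_b\rangle^2\le CNL^3D^{-1/4}.
\]
Since $D\le2N$, this bound also covers the recent part. We sum over the at most $N/L$ blocks and apply Doob's inequality:
\[
\E\max_{pL\le N}\Big(\sum_{b\le p}\langle M_{b-1},\Delta_b\rangle\Big)^2\le CN^2L^2D^{-1/4}\le CN^2D^{-1/8}.
\]
The total error is at most $CN(L^{-\vartheta/2}+LD^{-1/2}+D^{-1/16})\le CND^{-\eta}$.
\end{proof}

\begin{claim}\label{c3}
We have $\sum_{l\ge1}\p\big(d(X_0,X_l)\le l^{-2}\big)<\infty$. In particular $\Lambda<\infty$.
\end{claim}

\begin{proof}
Let $\ell$ be a power of two, and cut $[0,1)$ into $\ell^2$ equal cells. Write $I\sim J$ if the cells $I$ and $J$ are equal or adjacent modulo $1$. Let $n_I$ count the $i\in(-\ell,0]$ with $X_i\in I$, and let $n'_I$ count the $i\in(\ell,4\ell]$ with $X_i\in I$. By stationarity,
\[
\ell\sum_{l=2\ell}^{4\ell-1}\p\big(d(X_0,X_l)\le l^{-2}\big)\le\E\sum_{I\sim J}n_I\,\E_0n'_J\le3\Big(\E\sum_In_I^2\Big)^{1/2}\Big(\E\sum_J(\E_0n_J')^2\Big)^{1/2}.
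\]
By Lemma \ref{quad}, the seminorm $(\sum_I\mu(I)^2)^{1/2}$ satisfies \eqref{proj} with constants independent of $\ell$. Its value at $P$ is at most $\|s\|/\ell$. So the first square root is at most $C\sqrt\ell$, by Claim \ref{c1}, and the second is at most $C\ell^{(1-\vartheta)/2}$, by \eqref{proj}. The sum over $2\ell\le l<4\ell$ is thus at most $C\ell^{-\vartheta/2}$, which is summable over the powers of two.
\end{proof}

\begin{claim}\label{c4}
Almost surely, $\hat\Lambda_n\to\Lambda$. If $A_n\to\infty$, then almost surely
\[
\sup_{m:\,A_n\le D_m\le2n}\big|\Xi_n(m)/n-\Lambda\big|\to0 .
\]
\end{claim}

\begin{proof}
For integers $A,k\ge1$, let
\[
Y_i^A=\#\big\{l\ne0:\ 0<d(X_i,X_{i+l})\le\min(A^{-1/2},l^{-2})\big\},\qquad V_i^k=\#\{|l|>k:\ X_{i+l}=X_i\}.
\]
By Claim \ref{c3} and dominated convergence, $\E Y_0^A\to0$ as $A\to\infty$ and $\E V_0^k\to0$ as $k\to\infty$. The statistic $\hat\Lambda_n$ differs from $\sum_{|l|\le k}n^{-1}\sum_{i\le n}\1_{X_i=X_{i+l}}$ by at most $n^{-1}\sum_{i\le n}V_i^k+2k^2/n$. The ergodic theorem, followed by $k\to\infty$, gives $\hat\Lambda_n\to\Lambda$.

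Let $\Theta_n(m)=\sum_{i,j\le n}\1_{X_i=X_j}\,g_m(X_i)$, and suppose that $D=D_m\ge A$. We compare $\Xi_n(m)$ with $\Theta_n(m)$ pair by pair.
\begin{itemize}
\item A pair in the same block with $d(X_i,X_j)>D^{-1/2}$ contributes at most $\Phi^2D^{-1/2}$ to $\Xi_n(m)$, by {\bf[M2]}.
\item Any other untied pair in the same block is counted by $Y_i^A$, because $|i-j|^2\le D^{1/8}$.
\item A tied pair in two different blocks is counted by $V_i^k$, unless $|i-j|\le k$. There are at most $2k^2n/L$ pairs of the last kind.
\end{itemize}
Consequently,
\[
\frac{|\Xi_n(m)-\Theta_n(m)|}{n}\le\Phi^2\Big(LD^{-1/2}+\frac{2k^2}{L}+\frac1n\sum_{i\le n}(Y_i^A+V_i^k)\Big).
\]
We let $n$, then $A$ and $k$, tend to infinity. The left-hand side tends to $0$ almost surely, uniformly over $D_m\ge A_n$. For a flat collection $\Theta_n(m)=n\hat\Lambda_n$, and the proof is complete.

Otherwise we are in case (a), (b) or (c), and we must show that $\Theta_n(m)/n-\hat\Lambda_n\to0$ uniformly. Truncating the lags as above, it suffices to treat $n^{-1}\sum_{i\le n}(g_m(X_i)-1)\1_{X_i=X_{i+l}}$ for a fixed $l$. We may replace the summand by $h_m(X_i,X_{i+l})$, where
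\[
h_m(x,y)=(g_m(x)-1)(1-D_m|x-y|)_+ .
\]
Indeed, for $D_m\ge A$ the error is at most $Cn^{-1}\sum_{i\le n}\1_{0<|X_i-X_{i+l}|\le1/A}$, and its almost sure limit vanishes as $A\to\infty$.

The measure $\p(X_0\in dx,\,X_0=X_l)$ is absolutely continuous. By {\bf[M3]} and Fej\'er's lemma, $\E h_m(X_0,X_l)\to0$ as $m\to\infty$. Moreover, $h_m$ is uniformly bounded and $CD_m$-Lipschitz. At lag $u>|l|$, the autocovariance of the sequence $h_m(X_i,X_{i+l})$ is therefore at most $C\alpha_{u-|l|}$, and at most $C\min(1,D_m\tau_{u-|l|})$. For $D_m\le4n$, the average of $n$ consecutive terms thus has variance at most $C_ln^{-\theta/(1+\theta)}$. There are only $O(\log n)$ such models. Chebyshev's inequality and the Borel--Cantelli lemma give uniform almost sure convergence along $n_q=\lfloor(1+\epsilon)^q\rfloor$, for each $\epsilon\in(0,1/2)$. Between $n_q$ and $n_{q+1}$ the averages move by $O(\epsilon)$, and $\epsilon$ is arbitrary.
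\end{proof}

\noindent{\bf Conclusion of the proof.} For {\bf[P]} and {\bf[W]}, let $\M'$ be the set of all models. For {\bf[T]}, let $\M'=\{k^{\lceil4/\eta\rceil}:k\ge1\}$. In both cases the sum of $D_m^{-\eta}$ over the $m\in\M'$ with $D_m\ge A$ is at most $CA^{-\eta/2}$. Claim \ref{c2} gives, for $\epsilon>0$,
\[
\p\Big(\max_{N/2<n\le N}\ \max_{m\in\M',\,A\le D_m\le2N}\frac{\big|\,|Z_n|_m^2-\Xi_n(m)\big|}{n}>\epsilon\Big)\le\frac{C}{\epsilon}A^{-\eta/2}.
\]
This tends to $0$ as $A\to\infty$. It is summable over $N=2^k$ when $A$ is of order $(\log N)^c$ with $c=4/\eta$. Together with Claim \ref{c4}, this proves both modes of convergence along $\M'$. For {\bf[T]}, the ratio of consecutive dimensions in $\M'$ tends to $1$, and $\|\hat s_m-s_m\|^2$ is nondecreasing in $m$. The result therefore extends to the intermediate models. \qed

\subsection{Proof of Theorem \ref{main}}
We keep the previous notation. In this subsection, limits are in probability in general, and almost sure under the additional assumptions of the theorem.

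\begin{claim}\label{c5}
We have $\displaystyle\sup_{m,m'\in\M_n}\frac{|\nu_n(s_m-s_{m'})|}{R_n(m)+R_n(m')}\to0$.
\end{claim}

\begin{proof}
Let $N\ge2$, $D=D_m\le N$, $L=L_m$ and $f\in\mathcal B_m$. The increments of $(Z_n-Z_n^L)(f)$ over the $L$-blocks are martingale differences. Lemma \ref{blocks} and \eqref{sieve} give
\[
\E\max_{n\le N}(Z_n-Z_n^L)(f)^2\le CNL\,P(f^2)\le CNLD^{-1/2}.
\]
Since $|Z_n^L(f)|\le|Z_n^L|_m$, Claim \ref{c1} and homogeneity yield
\begin{equation}\label{weak}
\E\max_{n\le N}Z_n(t)^2\le CND_m^{1-\eta}\|t\|^2\qquad\text{for all }t\in S_m .
\end{equation}

Let $\rho\ge R_N^*$. Let $m_1$ and $m_2$ be the smallest and the largest $m\in\M_N$ with $R_N(m)\le\rho$. Then $D_{m_2}\le N\rho$ and $\|s_{m_2}-s_{m_1}\|^2\le\rho$. We use the Rademacher--Menshov argument. Every interval of indices in $[m_1,m_2]$ is a disjoint union of dyadic intervals, with at most two of each length, and there are $O(\log 2D_{m_2})$ lengths. For a given length, the increments of $m\mapsto s_m$ over the dyadic intervals are orthogonal elements of $S_{m_2}$, whose squared norms add up to at most $\rho$. Thus \eqref{weak} gives
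\[
\E\max_{n\le N}\ \max_{m_1\le m,m'\le m_2}Z_n(s_m-s_{m'})^2\le C\log^2(2D_{m_2})\,ND_{m_2}^{1-\eta}\rho\le C(N\rho)^{2-\eta/2}.
\]
For $N/2<n\le N$ we have $R_n\ge R_N$ and $\M_n\subset\M_N$. Assign to each pair $(m,m')$ the smallest $\rho=2^kR_N^*$, $k\ge0$, that bounds both $R_N(m)$ and $R_N(m')$. Summing over $k$, we get
\[
\E\max_{N/2<n\le N}\ \max_{m,m'\in\M_n}\Big(\frac{\nu_n(s_m-s_{m'})}{R_n(m)+R_n(m')}\Big)^2\le C(NR_N^*)^{-\eta/2}.
\]
This tends to $0$ by \eqref{nonpar}. It is summable over the powers of two when $NR_N^*\ge(\log N)^{2c}$.
\end{proof}

\noindent{\bf Conclusion of the proof.} We apply Theorem \ref{variance} with $A_n=(nR_n^*)^{1/2}$. If $D_m<A_n$, we bound $\|\hat s_m-s_m\|^2$ by its value at the first model of dimension at least $A_n$. That value is at most $(2\Lambda+o(1))A_n/n=o(R_n^*)$. Hence, uniformly over $\M_n$,
\begin{equation}\label{loss}
\|\hat s_m-s_m\|^2=\Lambda\frac{D_m}n+o(R_n(m)),\qquad \Loss_n(m)=(1+o(1))R_n(m).
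\end{equation}
In particular $\Loss_n^*/R_n^*\to1$.

Let $m^*$ minimize $R_n$ over $\M_n$. We have $\|\hat s_m\|^2=\|s_m\|^2+2\nu_n(s_m)+\|\hat s_m-s_m\|^2$. Add to the criterion in \eqref{select} the quantity $\|s\|^2+2\nu_n(s_{m^*})$, which does not depend on $m$. By Claim \ref{c5}, \eqref{loss} and $K_n\to K$, the model $\hat m$ minimizes
\begin{equation}\label{crit}
\|s-s_m\|^2+(K-\Lambda)\frac{D_m}n+\epsilon_n(m)R_n(m),\qquad\text{where }\sup_{m\in\M_n}|\epsilon_n(m)|\to0 .
\end{equation}

Suppose that $K<\Lambda$. Since $R_n(m)\le\|s\|^2+\Lambda$, the last term of \eqref{crit} is uniformly $o(1)$. We compare $\hat m$ with the largest model, whose bias tends to $0$, and find $(\Lambda-K)(N_n-D_{\hat m})/n\le o(1)$. As $N_n\ge n/2$, this and \eqref{loss} prove the first item.

Suppose that $K>\Lambda$, and let $a=(K-\Lambda)/\Lambda$. The sum of the first two terms of \eqref{crit} lies between $\min(1,a)R_n(m)$ and $\max(1,a)R_n(m)$. Comparing $\hat m$ with $m^*$ gives $R_n(\hat m)\le(\max(a,1/a)+o(1))R_n^*$. With \eqref{loss} and $R_n^*\to0$, this proves the second item.

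Finally, apply the first two items to the constants $\Lambda-\epsilon$ and $\Lambda+\epsilon$, for $\epsilon\in(0,1)$. Since $K\mapsto D_{\hat m(K)}$ is monotone, $\hat K_n\to\Lambda$. The second item, with $K_n=2\hat K_n$ or $K_n=2\hat\Lambda_n$, completes the proof. \qed

\subsection{Proof of Theorem \ref{lower}}
We build processes in which, at a sequence of sample sizes, the loss is dominated by one coefficient whose size is comparable to its own noise. No rule can then decide whether to keep that coefficient. Fix $\epsilon\in(0,1/4)$ with $(1-2\epsilon)^2\ge5\epsilon^2C_0$, and let $A=8/\epsilon$.

\medskip
\noindent{\bf The hidden processes.} For each $j\ge1$ we shall choose a nonnegative integer variable $T^j$, bounded by some $L_j$, with $\E T^j\le1/2$. We write $v_j=\E(T^j)^2$. We shall also choose increasing sample sizes $n_j\ge L_j$, so large that $\lambda_j=A/\sqrt{n_jv_j}$ is at most $1/L_j$.

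Given $\omega\in\{0,1\}^{\mathbb N}$, let the marks $(T_u^j,\zeta_u^j)$, for $u\in\Z$ and $j\ge1$, be independent. The duration $T_u^j$ has the law of $T^j$, and
\[
\p(\zeta_u^j=\pm1\,|\,T_u^j)=(1\pm\omega_j\lambda_jT_u^j)/2 .
\]
Let $W_i^j=\zeta_u^j$, where $u$ is the largest index $u\le i$ with $u+T_u^j>i$. If there is no such index, let $W_i^j=0$. Write $\bar W^j$ for the average of $W_1^j,\dots,W_n^j$. We have
\[
\E W_0^j=\omega_j\lambda_j\sum_{t\ge0}\E\big[T^j\1_{T^j>t}\big]\prod_{0\le t'<t}\p(T^j\le t'),
\]
and each product lies in $[1/2,1]$. Replacing one mark of duration $T$ by a mark of duration $T'$ changes $n\bar W^j$ by at most $2\max(T,T')$. For $n\ge L_j$ at most $2n$ marks are involved, so the Efron--Stein inequality gives
\begin{equation}\label{varW}
\Var\bar W^j\le8v_j/n .
\end{equation}

\noindent{\bf The observations.} We shall choose levels $m_1<m_2<\cdots$, unit vectors $r_j\in S_{m_j}$ orthogonal to $S_{m_j-1}$, weights $w_j>0$ and a density $s^0$. Here $S_0$ is the space of constants. Given the marks, the $X_i$ are independent, with densities $s^0+\sum_jw_jW_i^jr_j$. The process is stationary and has no ties. Its marginal density is
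\[
s=s^0+\sum_j\omega_ja_jr_j,\qquad\text{with}\quad \tfrac12Aw_j\sqrt{v_j/n_j}\le a_j\le Aw_j\sqrt{v_j/n_j}\quad\text{and}\quad a_j\le w_j,
\]
where $a_j$ does not depend on $\omega$. We require that $n_j\ge2^{m_j}$ and that, for all $j$ and $\omega$,
\begin{equation}\label{req}
w_j^2v_j\ge j\Big(2^{m_j}+8\sum_{i<j}w_i^2v_i\Big),\qquad \operatorname{dist}\big(s-\omega_ja_jr_j,\,S_{m_j-1}\big)\le\frac{a_j}{\sqrt j}.
\end{equation}

\begin{claim}\label{c6}
Under these conditions, there is an $\omega$ with infinitely many ones for which
\[
\limsup_j\p_\omega\big(\Loss_{n_j}(\hat m_{n_j})\ge C_0\Loss_{n_j}^*\big)>0.
\]
\end{claim}

\begin{proof}
Fix $j\ge\epsilon^{-2}$ and all the bits other than $\omega_j$. Write $n=n_j$, $m=m_j$, $a=a_j$, and let $\p_0$, $\p_1$ correspond to the two values of $\omega_j$. Define $\rho\in S_m$ by
\[
\hat s_m-s_m=(w_j\bar W^j-\omega_ja)\,r_j+\rho .
\]
The function $\rho$ is the sum of the terms $w_i(\bar W^i-\E\bar W^i)r_i$, $i<j$, and of the sampling error given the marks. By \eqref{varW} and \eqref{req}, under both laws,
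\[
\E\|\rho\|^2\le\frac1n\Big(2^m+8\sum_{i<j}w_i^2v_i\Big)\le\frac{w_j^2v_j}{jn}\le\frac{a^2}{j}.
\]
So $\|\rho\|\le\epsilon a$ with probability at least $1-1/(j\epsilon^2)$. Let $\Omega=\{|w_j\bar W^j-a|\le\epsilon a\}$. By \eqref{varW}, $\p_1(\Omega)\ge1-32/(A\epsilon)^2=1/2$. On $\Omega\cap\{\|\rho\|\le\epsilon a\}$, condition \eqref{req} has the following consequences.
\begin{itemize}
\item If $\omega_j=1$, then $\Loss_n(m)\le5\epsilon^2a^2$, while every $m'<m$ has $\|s-s_{m'}\|^2\ge(1-\epsilon)^2a^2$.
\item If $\omega_j=0$, then $\Loss_n(m-1)\le2\epsilon^2a^2$, while every $m'\ge m$ has $\|\hat s_{m'}-s_{m'}\|^2\ge(1-2\epsilon)^2a^2$.
\end{itemize}
On this event the rule therefore loses a factor $C_0$ if it selects $\hat m_n<m$ under $\p_1$, or $\hat m_n\ge m$ under $\p_0$.

The sample and $\Omega$ depend on at most $2n$ marks of index $j$, and everything else has the same conditional law under $\p_0$ and $\p_1$. The likelihood ratio of these marks has second moment at most $(1+\lambda_j^2v_j)^{2n}\le e^{2A^2}$ under $\p_0$. One of the events $\Omega\cap\{\hat m_n<m\}$ and $\Omega\cap\{\hat m_n\ge m\}$ has $\p_1$-probability at least $1/4$. If it is the second, its $\p_0$-probability is at least $c_1=e^{-2A^2}/16$, by the Cauchy--Schwarz inequality.

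Let $p_j(\omega)$ be the probability in the claim. We have shown that its two values, for $\omega_j=0$ and $\omega_j=1$, add up to at least $c_1-2/(j\epsilon^2)$. Now draw the bits independently and uniformly. By Fatou's lemma, the mean of $\limsup_jp_j(\omega)$ is at least $c_1/2$. Almost every $\omega$ has infinitely many ones, which proves the claim.
\end{proof}

It remains to choose the parameters. In both constructions $s^0$ is orthogonal to all the $r_j$, so $s$ belongs to no model when $\omega$ has infinitely many ones. To bound the mixing coefficients, we generate each $X_i$ from $(W_i^j)_j$ and its own independent noise. Let $(X_i')_{i\ge1}$ be obtained with the same noise, after replacing all the marks with $u\le0$ by independent copies. This sequence has the law of $(X_i)_{i\ge1}$ and is independent of $\F_0$. Hence
\begin{equation}\label{coup}
\beta_k\le\p(X_i\ne X_i'\text{ for some }i\ge k),\qquad \tau_k\le\sup_{i\ge k}\E|X_i-X_i'| .
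\end{equation}

\noindent{\bf The first class.} By Cauchy's condensation test, $\sum\min(b_k,1/k)=\infty$, so we may assume that $b_k\le1/k$. For $q\ge0$, let $e_q=(b_{2^q}-b_{2^{q+1}})/2$. Then
\[
\sum_qe_q\le\frac12,\qquad\sum_{q:\,2^q>k}e_q\le\frac{b_k}2,\qquad \sum_q2^qe_q\ge\sum_{u\ge0}2^{u-1}b_{2^{u+1}}=\infty .
\]
Take $s^0=1$, $m_j=j$, $w_j=2^{-j-1}$ and $r_j(x)=(-1)^{\lfloor2^jx\rfloor}$ on $[0,1)$. All the conditional densities lie in $[1/2,3/2]$.

Split the integers $q\ge0$ into consecutive finite intervals $J_1,J_2,\dots$. Let $T^j=2^q$ with probability $e_q2^{-q}$ for $q\in J_j$, and $T^j=0$ otherwise. Then $v_j=\sum_{q\in J_j}2^qe_q$, and the first condition of \eqref{req} holds if each $J_j$ is long enough. The second holds as soon as $\sum_{i>j}a_i^2\le a_j^2/j$, which we obtain by letting $n_j$ grow fast enough.

The sequences $X$ and $X'$ agree from time $k$ on, unless an original or a copied mark with $u\le0$ satisfies $u+T_u^j>k$. This has probability at most
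\[
2\sum_j\E(T^j-k)_+\le2\sum_{q:\,2^q>k}e_q\le b_k .
\]
By \eqref{coup}, $\max(\beta_k,\tau_k)\le b_k$.

\medskip
\noindent{\bf The second class.} We take $m_1\ge2$. Put $\ell_j=2^{1-m_j}$ and $I_j=[\ell_j,2\ell_j)$. These intervals are disjoint. Let $r_j$ be the normalized Haar function on $I_j$, and let
\[
s^0=c_2\1_{[0,1)}+\sum_jw_j\ell_j^{-1/2}\1_{I_j},
\]
where $c_2$ makes $s^0$ a density. Let $L_j=\lfloor\ell_j^{-3/(2+2\theta)}\rfloor$. Let $T^j=L_j$ with probability $1/(2L_j)$, and $T^j=0$ otherwise, so that $v_j=L_j/2$.

At step $j$ we choose $w_j$, then $m_j$, then $n_j$. First take
\[
w_j=2^{-j-1}\min\Big\{1,\ \min_{i<j}\frac{a_i}{\sqrt i}\Big\}.
\]
Since $3/(2+2\theta)>1$, the first condition of \eqref{req} holds for $m_j$ large enough. Then take $n_j$ as large as required above. With these choices $c_2>0$, the conditional densities are nonnegative, and $s\in L^2$. The distance in \eqref{req} is at most $2\sum_{i>j}w_i\le a_j/\sqrt j$.

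We generate $X_i$ by first selecting either the uniform component or one of the intervals $I_j$, the latter with probability $w_j\ell_j^{1/2}$. The variable $W_i^j$ acts only on the position inside $I_j$. Marks with $u\le0$ do not influence $W_i^j$ when $i\ge L_j$. By \eqref{coup},
\[
\tau_k\le\sum_{j:\,L_j>k}w_j\ell_j^{3/2}\le\sum_{j:\,L_j>k}w_jL_j^{-1-\theta}\le(1+k)^{-1-\theta}.
\]
Claim \ref{c6} applies to both constructions, and the theorem is proved. \qed

\section{Appendix}

\subsection{Properties of the models}
For {\bf[P]} and {\bf[W]}, a bounded number of basis functions meet each $I\in\mathcal I_m$, and each basis function meets a bounded number of these intervals. On $I$, their supremum and variation are $O(\sqrt{D_m})$. This gives {\bf[M1]}. For {\bf[T]}, we have $\sup_I|t|+\osc_It\le D_m\int_I|t|+2\int_I|t'|$. Then {\bf[M1]} follows from the Cauchy--Schwarz inequality and $\int_0^1t'^2\le\pi^2D_m^2\|t\|^2$.

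Property {\bf[M1]} implies $|\Pi_m(x,y)|\le\Phi^2D_m$. For {\bf[P]} and {\bf[W]}, the kernel vanishes when $|x-y|>C/D_m$. For {\bf[T]}, it is bounded by $1/|\sin\pi(x-y)|$. This gives {\bf[M2]}, after enlarging $\Phi$.

In {\bf[M3]}, $g=\sum_k\phi(\cdot-k)^2$ for {\bf[W]}. For {\bf[P]}, $g$ is the average of the squares of the first $r$ orthonormal Legendre polynomials on $[0,1]$. It takes equal values at $0$ and $1$, so its periodic extension is Lipschitz.

\subsection{Standard inequalities}

\begin{lemma}\label{blocks}
Let $(\xi_i)$ be a finite sequence of square integrable random vectors in a Euclidean space, grouped in consecutive blocks. Suppose that the block sums are martingale differences, and let $Y_b$ be the sum of the $|\xi_i|$ over the $b$-th block. Then
\[
\Big\|\max_n\Big|\sum_{i\le n}\xi_i\Big|\Big\|_{L^2}\le3\Big(\sum_b\E Y_b^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Apply Doob's inequality at the ends of the blocks, and bound the incomplete block by $\max_bY_b\le(\sum_bY_b^2)^{1/2}$.
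\end{proof}

If $(M_p)$ is a martingale in a Hilbert space, with $M_0=0$ and increments bounded by $\kappa$, then $\p(|M_p|\ge x)\le2\exp(-x^2/(2p\kappa^2))$ (Pinelis \cite{Pi94}). By integration,
\begin{equation}\label{pinelis}
\E|M_p|^4\le16p^2\kappa^4 .
\end{equation}

The Efron--Stein inequality \cite{St86} states that $\Var U\le\frac12\sum_u\E(U-U_u')^2$. Here $U$ is a square integrable function of finitely many independent variables, and $U_u'$ is obtained by resampling the $u$-th one.

Fej\'er's lemma states that $\int f(x)g(Nx)\,dx\to\int f\cdot\int_0^1g$ as $N\to\infty$, when $f$ is integrable and $g$ is bounded, measurable and $1$-periodic.

\end{document}
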